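# Is the Lunch Still Free When Switching Has a Price? Uniform Dominance of Learning Dynamics Under Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelraouf and Shamma showed that anticipatory replicator dynamics earns at least as much as standard replicator dynamics (RD) in every payoff environment and at every horizon. This paper asks whether such a free lunch remains when both learners pay for changing their strategies. The cost is the length of the strategy path in a norm, and the challenger is any causal learner that depends continuously on the payoffs. For total variation and for every strictly convex norm, at any positive price, the only challenger that never falls behind RD is RD itself. For the transport cost of a metric on the actions, this holds if and only if all triangle inequalities are strict. Otherwise, some learner never earns less than RD, never moves more, and gains linearly in a periodic environment. Predictive RD with any nonzero, stable, strictly proper rational predictor, including anticipatory RD, can be improved in this sense for all norms at once. We also give an exact criterion for polyhedral norms and first-order dynamics that satisfy a finiteness condition. Finally, in a two-action sinusoidal environment, a challenger allowed to trail RD by a sufficiently small $\delta$ can lead by order $\delta^{2^{-k}}$, and no more, after $k$ half-periods.

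**Index Terms:** online learning, replicator dynamics, performance dominance, switching costs, lower bounds.

## I. Introduction

An online learner that routes traffic or allocates resources is judged by the reward it collects. In continuous time, RD has finite regret against every fixed strategy [2], [3]. Abdelraouf and Shamma [1] showed that this guarantee leaves room for improvement. Anticipatory RD [4] *uniformly dominates* RD: its cumulative reward is at least that of RD for every payoff signal and every horizon. They call this a free lunch. Later work studies the convergence and stabilization properties of the same higher-order dynamics in games [5], [6].

That comparison treats reallocation as costless. The usual way to price it is to charge the length of the strategy path, as in metrical task systems [7], [8]. Lower bounds in that literature concern worst-case regret, competitive ratios and their trade-off [7], [9], [10]. They do not decide whether a given algorithm can be improved on all inputs simultaneously. In discrete time, such an improvement is excluded by averaging over unpredictable payoffs [11]. That argument does not apply to the model of [1], where payoffs are differentiable and the learner sees their current value.

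The closest earlier results are in mathematical finance. Arbitrarily small transaction costs remove arbitrage from many price models [13], [14], and both no-arbitrage and efficiency of strategies are characterized by *shadow prices* inside the bid–ask spread [12], [15]. We borrow the ideas of a shadow price and a liquidation value. The no-arbitrage theorems, however, compare a trader with one who does not trade. Here the benchmark also moves and pays, so a challenger can profit by omitting the benchmark's wasted moves. The answer turns out to depend on both the benchmark and the geometry of the cost.

Call a dynamics *rigid* if no other causal, continuous learner always earns at least as much net of costs. Call it *improvable* if such a learner never earns less, never moves more, and sometimes earns more. The contributions are as follows.

- Every higher-order RD with a nonzero, stable, strictly proper rational filter is improvable, for all norms at once (Section IV).
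- For strictly convex $C^2$ norms, every locally Lipschitz first-order dynamics with positive correlation is rigid. For polyhedral norms, under a finiteness condition, rigidity from every initial strategy holds exactly when every part of every move increases the current reward (Section V).
- RD is rigid for every norm that penalizes detours, and among polyhedral norms only for those. In particular, any positive price on total variation removes every free lunch over RD. This is the main result (Section VI).
- For the two-action sinusoidal example of [1], we determine up to constants the lead that a small additive allowance can buy (Section VII).

## II. Preliminaries

### A. Notations

There are $n\ge2$ actions. The simplex is $\Delta_n$, its vertices are $e_i$, and $Z=\{v\in\mathbb R^n:\mathbf 1_n^\top v=0\}$. We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the positive part. The softmax is $\sigma$; its Jacobian $\nabla\sigma$ is positive definite on $Z$.

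### B. Online Learning

As in [1], a *payoff* is a $C^1$ map $p:\mathbb R_+\to\mathbb R^n$. A *learner* assigns to each payoff a measurable path $y[p]$ in $\Delta_n$, such that $y[p](t)$ depends only on $p|_{[0,t]}$. Its memory, speed and initial strategy are unrestricted, and its path may jump. A learner is *continuous* if $y[p_k](t)\to y[p](t)$ whenever $p_k\to p$ uniformly on $[0,t]$.

A *first-order dynamics* is $\dot x=V(x,p)$, where $V:\Delta_n\times\mathbb R^n\to Z$ is locally Lipschitz and $V_i\ge0$ when $x_i=0$. Put $\hat p_i=p_i-x^\top p$. The examples considered in [1] are RD and the Brown–von Neumann–Nash (BNN), Smith and target projection (TP) dynamics [16], [17]:

$$
\begin{aligned}
\text{RD:}\quad &V_i=x_i\hat p_i,\\
\text{BNN:}\quad &V_i=[\hat p_i]_+-x_i\textstyle\sum_j[\hat p_j]_+,\\
\text{Smith:}\quad &V_i=\textstyle\sum_jx_j[p_i-p_j]_+-x_i\sum_j[p_j-p_i]_+,\\
\text{TP:}\quad &V=\Pi_{\Delta_n}(x+p)-x,
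\end{aligned}
$$

where $\Pi_{\Delta_n}$ is Euclidean projection. All four satisfy *positive correlation*:

$$V(x,p)\ne0\ \Longrightarrow\ p^\top V(x,p)>0.\tag{PC}$$

Indeed, $p^\top V$ equals $\sum_i x_i\hat p_i^2$, $\sum_i[\hat p_i]_+^2$ and $\sum_{i,j}x_j[p_i-p_j]_+^2$ in the first three cases, and is at least $\|V\|^2$ in the fourth. RD always starts at an interior strategy.

A *higher-order RD* plays $x=\sigma(z)$, where $z$ is the zero-state response of $g(s)I_n$ to $p$ and

$$g(s)=g_0/s+h(s).\tag{1}$$

Here $g_0\ge0$, and $h$ is real-rational, strictly proper and asymptotically stable. Predictive RD has $g_0=1$. Anticipatory RD is its special case $h=\gamma\lambda/(s+\lambda)$ with $\gamma,\lambda>0$. Exponential RD [18] has $g_0=0$ and $h=\lambda/(s+\lambda)$.

### C. Switching Costs

Let $N$ be a norm on $Z$. The *movement* of a path is

$$M_T(y)=\sup_{0=t_0<\dots<t_k=T}\ \sum_{j}N\bigl(y(t_j)-y(t_{j-1})\bigr).$$

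The price per unit of movement is absorbed into $N$. All conditions imposed on $N$ below are invariant under $N\mapsto\epsilon N$, so the price may be arbitrarily small.

Let $B^*=\{\xi\in Z:\xi^\top u\le N(u)\ \forall u\in Z\}$ and $\partial N(v)=\{\xi\in B^*:\xi^\top v=N(v)\}$. The norm is *polyhedral* if $N(v)=\max_{\zeta\in\Xi}\zeta^\top v$ for a finite set $\Xi\subset Z$. In that case, put $\Xi(v)=\Xi\cap\partial N(v)$.

A metric $d$ on the actions defines the *transport norm*

$$N_d(v)=\min\Bigl\{\sum_{i\ne j}\pi_{ij}d_{ij}:\ \pi\ge0,\ \sum_{i\ne j}\pi_{ij}(e_j-e_i)=v\Bigr\}.$$

It is polyhedral, and $N_d(e_j-e_i)=d_{ij}$. The metric with $d_{ij}=1$ for all $i\ne j$ gives *total variation*, $\frac12\|v\|_1$.

### D. Properties of the Switching Cost

We call $u$ a *part* of $v$ if $N(v)=N(u)+N(v-u)$.

**Lemma 1.** (a) If $u$ is a part of $v$, then $\partial N(v)\subseteq\partial N(u)$.

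(b) If $N$ is polyhedral and $\Xi(v)\subseteq\Xi(u)$, there is $\rho_0>0$ such that

$$N(v'-\rho u)=N(v')-\rho N(u)\quad\text{for }\|v'-v\|\le\rho_0,\ 0\le\rho\le\rho_0.\tag{2}$$

*Proof.* (a) For $\xi\in\partial N(v)$, the inequalities $\xi^\top u\le N(u)$ and $\xi^\top(v-u)\le N(v-u)$ add up to an equality. (b) Near $v$, only elements of $\Xi(v)$ attain the maximum defining $N$. Each of them satisfies $\zeta^\top u=N(u)$. ∎

We say that $N$ *penalizes detours* if

$$N(u+w)=N(u)+N(w)\ \Longrightarrow\ u_iw_i\ge0\ \text{ for all }i.$$

In words, a two-step move that puts mass on an action and then takes some off costs more than the direct move.

**Lemma 2.** Every strictly convex norm penalizes detours. A transport norm does so if and only if $d_{ik}<d_{ij}+d_{jk}$ for all distinct $i,j,k$. In particular, total variation penalizes detours.

*Proof.* For a strictly convex norm, equality forces nonzero $u$ and $w$ to be positive multiples of each other.

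If $d_{ik}=d_{ij}+d_{jk}$, then $u=e_j-e_i$ and $w=e_k-e_j$ violate the condition. Conversely, let all triangle inequalities be strict and let $N_d(u+w)=N_d(u)+N_d(w)$. The sum of optimal flows for $u$ and $w$ is then optimal for $u+w$. If $u_jw_j<0$, this sum has positive flow on some edges $i\to j$ and $j\to k$. Sending some of it directly from $i$ to $k$, or cancelling it if $i=k$, lowers the cost. This is a contradiction. ∎

## III. Motivation

**Example 1** ([1, Example 2]). Let $p^\circ(t)=(\sin t,-\sin t)$, and start RD at the uniform strategy. Then $x_1$ oscillates between $1/2$ and $(1+e^{-4})^{-1}$. In each period RD earns zero and travels $\tanh2$ in total variation. At any positive price, it falls linearly behind a learner that stands still.

**Example 2.** Place three actions on a line, so that $d_{ij}=|i-j|$ and $N_d(v)=|v_1|+|v_3|$. At the uniform strategy with $p=(0,-1,4)$, RD has velocity

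$$\tfrac13(-1,-2,3)=\tfrac13(e_2-e_1)+(e_3-e_2).$$

Both summands are parts of the velocity. The first carries mass to a worse action, and postponing it adds nothing to the total movement.

RD looks wasteful in both examples. *Can a causal learner remove this waste without ever falling behind?* We will see that the answer is no for Example 1 and yes for Example 2.

For a benchmark $x$ and a challenger $y$ facing the same payoff, define

$$b=x-y,\qquad G(T)=-\int_0^Tp^\top b\,dt,\qquad D(T)=G(T)-M_T(y)+M_T(x).$$

Uniform dominance in [1] means $G(T)\ge0$ for all $p$ and $T$.

**Definition 1.** The learner $y$ *net dominates* $x$ if $D(T)\ge0$ for all $p,T$. It *Pareto dominates* $x$ if $G(T)\ge0$ and $M_T(y)\le M_T(x)$ for all $p,T$.

**Definition 2.** The benchmark $x$ is *rigid* if the only continuous learner that net dominates it is $x$. It is *improvable* if some continuous learner Pareto dominates it and has $G(T)>0$ for some $p,T$.

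An improvable benchmark fails to be rigid at every price. If it has finite regret, so does the learner that improves it.

## IV. Improving Higher-Order Replicator Dynamics

Both of our Pareto improvements postpone unprofitable moves. A scalar $\theta$ measures how much has been postponed, and a signal $\mu$ bounds the resulting reward rate per unit of $\theta$ from below.

**Lemma 3.** Let $\mu$ and $a\ge0$ be continuous signals, let $\psi\ge0$ be $C^1$, and let $K>0$. Put $\theta=[\beta]_+$, where

$$\dot\beta=\min\{\mu,\ a,\ \dot\psi+K(\psi-\beta)\}+K[-\beta]_+,\qquad\beta(0)=0.\tag{3}$$

(a) We have $\theta\le\psi$, $\dot\theta\le a$ almost everywhere, and $\int_0^T\mu\theta\,dt\ge0$ for all $T$.

(b) Given $C,m,\tau>0$, there are $K,c>0$ with the following property. Suppose $|\mu|,|\dot\psi|\le C$ on $[0,T]$, and $[0,T]$ contains $k$ disjoint intervals of length $\tau$ on which $\psi\ge m$ and $\mu\ge2a\ge2m$. Then $\int_0^T\mu\theta\,dt\ge ck$.

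*Proof.* (a) Whenever $\beta>\psi$, the difference $\beta-\psi$ decreases. Hence $\beta\le\psi$ always. Where $\beta>0$ we have $\dot\beta\le\min\{\mu,a\}$, and elsewhere $\dot\theta=0$ almost everywhere. Finally,

$$\int_0^T\mu\theta\,dt=\tfrac12\theta(T)^2+\int_0^T(\mu-\dot\beta)\theta\,dt,\tag{4}$$

and the last integrand is nonnegative.

(b) The minimum in (3) is at least $-C$, so $\beta\ge-C/K$. Choose $K$ with $C/K\le m\tau/4$ and $Km/2\ge C+m$. On each of the $k$ intervals, $\dot\beta\ge m$ whenever $\beta\le m/2$. On its second half, therefore, $\beta\ge m':=\min\{m/2,m\tau/4\}$ and $\mu-\dot\beta\ge\mu-a\ge m$. Now (4) gives the claim with $c=mm'\tau/2$. ∎

**Theorem 1.** Let $x$ be a higher-order RD (1) with $h\ne0$. There is a continuous learner that Pareto dominates $x$ for every norm and has $\liminf_{T\to\infty}G(T)/T>0$ on a sinusoidal payoff.

*Proof.* Fix $m\in(0,1]$ and set

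$$\mu(t)=\min\{-p(t)^\top\dot x(s):[t-m]_+\le s\le t\}.$$

Run (3) with $a=\psi=m$, and play $y(t)=x(t-\theta(t))$. Since $g$ is strictly proper, uniform convergence of payoffs gives uniform convergence of $x$, $\dot x$, $\mu$ and $\beta$. So this learner is continuous.

The map $t\mapsto t-\theta(t)$ is continuous and nondecreasing, and it vanishes at $0$. Hence $M_T(y)=M_{T-\theta(T)}(x)\le M_T(x)$ for every norm. Also,

$$p(t)^\top\bigl(y(t)-x(t)\bigr)=-\int_{t-\theta(t)}^tp(t)^\top\dot x(s)\,ds\ge\mu(t)\theta(t).$$

Lemma 3(a) gives $G\ge0$.

It remains to choose $m$ and $K$. There is $\omega>0$ with $\operatorname{Re}h(j\omega)\ne0$. Otherwise $h(s)=-h(-s)$, so the stable function $h$ would have no poles and would vanish. Take $p(t)=\sin(\omega t)w$ with $w=e_1-e_2$. Then $z=f(t)w$ for a scalar signal $f$, and

$$p^\top\dot x=\sin(\omega t)\,\dot f(t)\;w^\top\nabla\sigma(z)w.$$

The pair $(f,\dot f)$ approaches a periodic pair $(f_\infty,\dot f_\infty)$ with $\dot f_\infty(0)=\omega\operatorname{Re}h(j\omega)\ne0$. In steady state, $p^\top\dot x$ is therefore negative on one side of $t=0$. By continuity, for small $m$ and $\tau$, every sufficiently late period contains an interval of length $\tau$ on which $\mu\ge2m$. Along this payoff $\mu$ is bounded, so Lemma 3(b) gives a linear gain. ∎

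For anticipatory and exponential RD one may take $\omega=1$, as in Example 1.

## V. Performance Comparison With First-Order Dynamics

In this section the benchmark is a first-order dynamics $\dot x=V(x,p)$.

### A. A Reserve Inequality

We first show that a challenger that never falls behind must always be able to pay for a jump back to the benchmark. Otherwise, the environment can drive the benchmark away from it while keeping the benchmark better paid.

**Lemma 4.** Assume (PC). For $x\in\Delta_n$, $b\in Z\setminus\{0\}$ and $\xi\in\partial N(b)$, there is $q\in Z$ with $\|q\|=1$ and

$$q^\top b-N(V(x,q))+\xi^\top V(x,q)>0.\tag{5}$$

*Proof.* For $\eta>0$, let $F(q)=V(x,q)+\eta q$ on the unit sphere of $Z$. Since $q^\top F(q)\ge\eta$, the map $F/\|F\|$ is homotopic to the identity and hence onto. (For $n=2$ it is the identity on two points.) So there are a unit vector $q_\eta$ and $\nu_\eta>0$ with

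$$V(x,q_\eta)+\eta q_\eta=\nu_\eta b.$$

For a constant $C$ independent of $\eta$, this gives

$$N(V(x,q_\eta))-\xi^\top V(x,q_\eta)\le2\eta N(q_\eta)\le C\eta,\qquad q_\eta^\top b\ge\eta/\nu_\eta.$$

Take a sequence $\eta\to0$ along which $(q_\eta,\nu_\eta)\to(q,\nu)$. If $\nu=0$, then eventually $\eta/\nu_\eta>C\eta$. If $\nu>0$, then $V(x,q)=\nu b\ne0$, and (PC) gives $q^\top b>0$. In either case $q_\eta$ satisfies (5) far enough along the sequence. ∎

**Proposition 1.** Assume (PC), and let $\delta\ge0$. If a learner, continuous or not, has $D(T)\ge-\delta$ for all $p,T$, then

$$D(T)+\delta\ge N(b(T))\qquad\text{for all }p,T.$$

*Proof.* Put $E=D+\delta\ge0$. In particular, $y$ has finite movement on bounded intervals. Suppose that $E-N(b)\le-2\alpha<0$ for some payoff and time.

*Constants.* Let $R$ be the $N$-diameter of $\Delta_n$, and let $L$ bound $N(V(x,q))$ for $\|q\|=1$. The triples $(x,b,\xi)$ with $x\in\Delta_n$, $\alpha\le N(b)\le R$ and $\xi\in\partial N(b)$ form a compact set. By Lemma 4, the maximum over $q$ of the left side of (5) is at least some $c>0$ on this set. Choose $\kappa\in(0,1)$ with $\kappa R\le\alpha/2$ and $\kappa L\le c/4$, and put

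$$W=E-(1-\kappa)N(b).$$

The infimum $W_*$ of $W$ over all payoffs and times lies in $[-R,-3\alpha/2]$.

*One step.* Consider a payoff $p$ and a time $t_0$ with $N(b(t_0))\ge\alpha$. Choose $\xi\in\partial N(b(t_0))$, and then a unit vector $q$ for which the left side of (5) at $(x(t_0),b(t_0),\xi)$ is at least $c$. Replace $p$ by $\tilde p=(1-\chi)p+\chi q$, where $\chi$ increases smoothly from $0$ to $1$ on $[t_0,t_0+\eta]$. By causality, nothing changes up to time $t_0$.

Let $t_1=t_0+\tau$ with $\tau>\eta$, and let $\ell$ be the challenger's movement on $[t_0,t_1]$. Using $N(b(t_1))\ge\xi^\top b(t_1)$ and $\xi^\top(y(t_1)-y(t_0))\le\ell$, we obtain

$$W(t_1)-W(t_0)\le\int_{t_0}^{t_1}\bigl[-\tilde p^\top b+N(\dot x)-\xi^\top\dot x+\kappa N(\dot x)\bigr]dt-\kappa\ell.$$

The interval $[t_0,t_0+\eta]$ contributes $O(\eta)$ to the integral, whatever the challenger does. Afterwards $\tilde p=q$, and

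$$N(x(t)-x(t_0))\le L\tau+O(\eta),\qquad N(y(t)-y(t_0))\le\ell.$$

So, with $C$ depending only on $V$ and $N$,

$$W(t_1)-W(t_0)\le\tau(-c+\kappa L+C\tau)+(C\tau-\kappa)\ell+O(\eta).$$

Fix $\tau>0$ with $C\tau\le\min\{\kappa,c/4\}$. This choice does not depend on $p$ or $t_0$. For small $\eta$, the step lowers $W$ by at least $c\tau/4$.

*Contradiction.* Choose $p,t_0$ with $W(t_0)<W_*+\min\{\alpha/2,c\tau/4\}$. Then $W(t_0)<-\alpha$, so $N(b(t_0))\ge\alpha$. One step gives $W(t_1)<W_*$, which is impossible. ∎

### B. Local Comparison via Shadow Prices

Let $\bar p$ be continuous on a compact interval, and let $\dot{\bar x}=V(\bar x,\bar p)$ there. Call the pair *calibrated* if there are a Lipschitz function $\xi(t)\in\partial N(\dot{\bar x}(t))$ and constants $C,c>0$ such that, for almost every $t$,

$$(\bar p+\dot\xi)^\top u+C\bigl(N(u)-\xi^\top u\bigr)\ge cN(u)\qquad\text{for all }u\in Z.\tag{6}$$

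The signal $\int\bar p+\xi$ acts as a shadow price. A piecewise continuous $\bar p$ is *piecewise calibrated* on $[0,T]$ if this interval splits into finitely many pieces on which $(\bar p,\bar x)$ is calibrated. Here $\bar x$ starts at the benchmark's initial strategy.

To verify (6) we restrict to $N(u)=1$ and use the following consequence of compactness:

(∗) If $f$ and $e\ge0$ are continuous on a compact set, and $f>0$ wherever $e=0$, then $f+Ce\ge c$ for some $C,c>0$.

**Lemma 5.** Assume (PC), and let $y$ net dominate $x$. Let $p_k$ be payoffs that are uniformly bounded on $[0,T]$ and converge in $L^1[0,T]$ to a piecewise calibrated $\bar p$. Then the corresponding signals $D_k$ and $b_k$ tend to zero uniformly on $[0,T]$.

*Proof.* By Proposition 1, $N(b_k)\le D_k$, so it suffices to treat $D_k$. Gronwall's inequality gives $x_k\to\bar x$ uniformly and $\dot x_k\to\dot{\bar x}$ in $L^1$. Since $D_k(0)=0$, we may argue by induction over the pieces. Let $[t_0,t_1]$ be a piece with $D_k(t_0)\to0$, and put

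$$S_k=D_k-\xi^\top b_k\ \ge\ N(b_k)-\xi^\top b_k\ \ge\ 0.$$

Then $S_k(t_0)\le2D_k(t_0)\to0$.

The movement of $y_k$ on $[t_0,t]$ is at least the Stieltjes integral $\int_{t_0}^t\xi^\top dy_k$. The movement of $x_k$ is $\int_{t_0}^t\xi^\top dx_k+o(1)$, uniformly in $t$. Integration by parts and (6) give

$$S_k(t)\le o(1)-\int_{t_0}^t(\bar p+\dot\xi)^\top b_k\le o(1)+C\int_{t_0}^tS_k-c\int_{t_0}^tN(b_k).\tag{7}$$

By Gronwall's inequality, $S_k\to0$ uniformly. Then (7) gives $\int_{t_0}^{t_1}N(b_k)\to0$, and hence $\int_{t_0}^{t_1}D_k\to0$.

The payoffs and the benchmark's speed are bounded, so $D_k(t)\le D_k(s)+L(t-s)$ for $s\le t$, with $L$ independent of $k$. Fix $\rho>0$. Averaging over $s\in[t-\rho,t]$, or taking $s=t_0$ when $t<t_0+\rho$, yields

$$\sup_{[t_0,t_1]}D_k\le D_k(t_0)+\rho^{-1}\int_{t_0}^{t_1}D_k+L\rho.$$

Let $k\to\infty$ and then $\rho\to0$. ∎

### C. Global Comparison

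**Proposition 2.** Assume (PC). Suppose that, on every $[0,T]$, every payoff is a uniform limit of piecewise calibrated signals. Then $x$ is rigid.

*Proof.* Let $y$ be a continuous learner that net dominates $x$. Fix $p$, $T>0$ and $\eta>0$. Choose a piecewise calibrated $\bar p$ within $\eta$ of $p$ on $[0,T]$. Extend $\bar p-p$ by zero, mollify it at scale $1/k$, and add $p$. The resulting payoffs stay within $\eta$ of $p$ and converge to $\bar p$ in $L^1[0,T]$. By Lemma 5, one of them has $\sup_{[0,T]}\|b\|\le\eta$. Let $\eta\to0$. Continuity of both learners gives $y[p]=x[p]$ on $[0,T]$. ∎

**Theorem 2.** Let $N$ be strictly convex and $C^2$ away from the origin. Every first-order dynamics satisfying (PC) is rigid from every initial strategy.

*Proof.* Step functions approximate every payoff uniformly on $[0,T]$, so it suffices to calibrate a constant $\bar p$. By uniqueness of solutions, $\dot{\bar x}$ vanishes either everywhere or nowhere on the interval. In the first case, take $\xi=0$.

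In the second case, take $\xi=\nabla N(\dot{\bar x})$. This function is Lipschitz, with constant $L$ say. Since $\nabla^2N(v)v=0$, we have $\dot\xi^\top\dot{\bar x}=0$ almost everywhere. Consider the compact set of triples $(t,w,u)$ with $\|w\|\le L$, $w^\top\dot{\bar x}(t)=0$ and $N(u)=1$. If $N(u)=\xi(t)^\top u$, strict convexity makes $u$ a positive multiple of $\dot{\bar x}(t)$. Then $(\bar p+w)^\top u>0$ by (PC). Thus (∗) gives (6). ∎

For polyhedral norms, the relevant condition is that every part of every move goes uphill:

$$p^\top u>0\quad\text{for all }(x,p)\text{ and every nonzero part }u\text{ of }V(x,p).\tag{U}$$

Call $V$ *tame* if, along each solution with constant payoff, $\partial N(\dot x(t))$ changes only finitely often on bounded intervals. This holds, for example, when those solutions are real-analytic in $t$.

**Theorem 3.** Let $N$ be polyhedral and let $V$ be a first-order dynamics.

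(a) If $V$ is tame and satisfies (U), it is rigid from every initial strategy.

(b) Suppose (U) fails at $(x^*,p^*)$, where $x^*$ is interior and some payoff steers the dynamics from its initial strategy to $x^*$. Then the dynamics is improvable, by a locally Lipschitz ODE with one additional scalar state.

Consequently, a tame dynamics is rigid from every initial strategy if and only if (U) holds.

*Proof.* (a) Taking $u=V$ in (U) gives (PC). Let $\bar p$ be constant. By tameness, split its interval into finitely many pieces on whose interiors $\Xi(\dot{\bar x})$ is a fixed set $\Xi_0$. On such a piece, let $\xi$ be the average of $\Xi_0$. If $u\ne0$ and $\xi^\top u=N(u)$, then $\Xi_0\subseteq\Xi(u)$. By Lemma 1(b), a positive multiple of $u$ is a part of $\dot{\bar x}(t)$ at an interior time $t$, so $\bar p^\top u>0$. Now (∗) gives (6), and Proposition 2 applies.

(b) Let $u\ne0$ be a part of $V(x^*,p^*)$ with $p^{*\top}u\le0$. By Lemma 1, (2) holds with $v'=V(x,p)$ for all $(x,p)$ near $(x^*,p^*)$. Move $p^*$ slightly in the direction $-u$. We obtain an open neighborhood $O$ of the new point $(x^*,p^*)$ on which (2) holds and $p^\top u<0$. Choose a Lipschitz function $\phi\ge0$ supported in $O$, positive at $(x^*,p^*)$, and at most $\min\{\rho_0,-p^\top u/2\}$ on $O$.

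The challenger simulates $x$, runs (3) with

$$\mu=-p^\top u,\qquad a=\phi(x,p),\qquad\psi=\frac{x_1\cdots x_n}{\|u\|_\infty},$$

and plays $y=x-\theta u$. This learner is continuous. Since $\theta\le\psi$, we have $y\in\Delta_n$. By Lemma 3(a), $G(T)=\int_0^T\mu\theta\ge0$.

Almost everywhere,

$$N(\dot y)\le N(\dot x)-\dot\theta N(u).$$

If $\dot\theta\le0$, this is the triangle inequality. If $\dot\theta>0$, then $(x,p)\in O$ and $\dot\theta\le\rho_0$, so it is (2). Integrating gives $M_T(y)\le M_T(x)-\theta(T)N(u)$.

Finally, steer $x$ to $x^*$ and then change the payoff smoothly and quickly to $p^*$. The trajectory spends a time interval in the set where $\phi,\psi>0$. For suitable $K$, Lemma 3(b) gives $G(T)>0$.

For the last assertion, suppose (U) fails at a boundary strategy. By Lemma 1 it also fails at nearby interior strategies, and we may start the dynamics at one of them. ∎

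## VI. Replicator Dynamics and Its Alternatives

### A. The Main Result

**Theorem 4.** Let RD start at any interior strategy.

(a) If $N$ penalizes detours, RD is rigid.

(b) If $N$ is polyhedral and does not penalize detours, RD is improvable. The improving learner has one additional scalar state and satisfies $\liminf_{T\to\infty}G(T)/T>0$ on a periodic payoff.

In particular, RD is rigid for total variation and for every strictly convex norm. It is rigid for $N_d$ if and only if $d_{ik}<d_{ij}+d_{jk}$ for all distinct $i,j,k$.

*Proof.* (a) Fix a payoff $p$ and a horizon $T$. The RD path is interior and satisfies $p_i=\dot x_i/x_i+x^\top p$. Approximate $\dot x$ uniformly by a $Z$-valued step function whose values have no zero coordinate. Integrate it from $x(0)$ to obtain a polygonal path $\bar x$, which is interior if the approximation is close enough. Then

$$\bar p_i=\dot{\bar x}_i/\bar x_i+x^\top p$$

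is uniformly close to $p_i$, and $V(\bar x,\bar p)=\dot{\bar x}$.

On a segment with velocity $v$, choose a constant $\xi\in\partial N(v)$. Suppose $u\ne0$ and $\xi^\top u=N(u)$. Then $N(u+v)=N(u)+N(v)$, so $u_iv_i\ge0$ for all $i$. Since no $v_i$ vanishes,

$$\bar p^\top u=\sum_i\frac{u_iv_i}{\bar x_i}>0.$$

Applying (∗) in the variables $(t,u)$ gives (6). Proposition 2 proves rigidity.

(b) Take $u,w$ with $N(u+w)=N(u)+N(w)$ and $u_iw_i<0$. By Lemma 1(a), $u$ and $w$ have a common subgradient, so the equality persists when $w$ is multiplied by a positive number. We may therefore assume that $v=u+w$ satisfies $u_iv_i<0$.

Choose an interior $x^*$ with $x_i^*$ small and its other coordinates equal. Put $p_j^*=v_j/x_j^*$. Then $V(x^*,p^*)=v$, the vector $u$ is a part of $v$, and $p^{*\top}u=\sum_ju_jv_j/x_j^*<0$. Use the learner of Theorem 3(b), without perturbing $p^*$.

Choose a smooth periodic interior curve that starts at $x(0)$ and passes through $x^*$ with velocity $v$. Under the periodic payoff $p_j=\dot x_j/x_j$, RD follows this curve, and $(x,p)$ passes through $(x^*,p^*)$ in each period. Lemma 3(b) gives a linear gain.

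The final statements follow from Lemma 2. ∎

Theorem 4 also constrains the cost-free model of [1]: no finite exchange rate bounds the extra movement by the extra reward.

**Corollary 1.** Let $N$ penalize detours, and let $y$ be a continuous learner, different from RD, that uniformly dominates RD. For every $\Lambda>0$ there are a payoff and a horizon with

$$M_T(y)-M_T(x)>\Lambda\,G(T)\ge0.$$

*Proof.* Apply Theorem 4(a) to the norm $N/\Lambda$. ∎

**Remark 1.** The rigidity statements remain true when payoffs are confined to an open ball about the origin. Use a small sphere in Lemma 4. The splice in Proposition 1 stays in the ball by convexity, and the approximations in Proposition 2 stay in it for small $\eta$.

**Remark 2.** Continuity cannot be dropped from Definition 2. For $n=2$, choose a payoff under which RD plays $x_1=\frac12+t^6\sin(1/t)$ near $t=0$. Let a learner stand still while it sees exactly this payoff, for at most a short fixed time, and then join RD. By time $t$ it saves movement of order $t^5$, while its lost reward and its jump cost are $O(t^6)$. It therefore net dominates RD. Lemma 5 still applies to such learners.

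### B. BNN, Smith and Target Projection Dynamics

**Corollary 2.** From any interior initial strategy, BNN, Smith and TP are rigid for the Euclidean norm. For total variation:

- TP is rigid for every $n$;
- Smith is rigid for $n\le3$ and improvable for $n\ge4$;
- BNN is rigid for $n=2$ and improvable for $n\ge3$.

*Proof.* Theorem 2 covers the Euclidean norm, and hence every norm when $n=2$.

For total variation, $\partial N(v)$ depends only on the signs of the coordinates of $v$. The parts of $v$ generate the same cone as the vectors $e_i-e_j$ with $v_i>0>v_j$. So (U) reads

$$V_i>0>V_j\ \Longrightarrow\ p_i>p_j.\tag{8}$$

*TP.* We have $V_i=\max\{p_i-\nu,-x_i\}$, where $\nu$ solves $\sum_i[x_i+p_i-\nu]_+=1$. This gives (8). For constant $p$, let $I=\{i:x_i+p_i>\nu\}$. Differentiating the equation for $\nu$ gives, almost everywhere,

$$|I|\dot\nu=\sum_{i\in I}\dot x_i=\sum_{i\notin I}x_i\ge0.$$

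So $\nu$ is nondecreasing. While $\nu\le p_i$, the sign of $V_i$ is that of $p_i-\nu$. Once $\nu>p_i$, it is that of $-x_i$, and positive coordinates stay positive because $\dot x_i\ge-x_i$. Hence TP is tame.

*Smith.* For constant $p$ the dynamics is linear, hence tame. If $V_i>0>V_j$ and $p_i\le p_j$, some action pays less than $i$ and another pays more than $j$. This requires $n\ge4$. For such $n$, the payoff $e_1$ leads to an interior strategy with $x_1>x_2$. There, $p=(0,0,r,-1,\dots,-1)$ with $r>0$ gives $V_i=\sum_{j\ge4}x_j-rx_i$ for $i=1,2$. A suitable $r$ violates (8).

*BNN.* For $n\ge3$, the payoff $e_1$ leads to an interior strategy with $x_1>\frac12$. There, $p=e_1+e_2$ gives $V_i=(1-x_1-x_2)(1-2x_i)$ for $i=1,2$, which violates (8).

Theorem 3 completes the proof. ∎

## VII. Dominance Up to an Allowance

Rigidity requires that the challenger never fall behind. We now measure the value of relaxing this requirement in Example 1.

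Let $n=2$ and $N(v)=\epsilon|v_1|$, and start RD at the uniform strategy. Let $\Gamma_k(\delta)$ be the supremum of $D(k\pi)$ on the payoff $p^\circ$, over all learners that satisfy $D(T)\ge-\delta$ for every payoff and horizon.

**Theorem 5.** There are $c,C>0$, depending only on $\epsilon$, such that

$$c\,\delta^{2^{-k}}\le\Gamma_k(\delta)\le C\,\delta^{2^{-k}}\qquad\text{whenever }k\ge1\text{ and }0<\delta^{2^{-k}}\le c.$$

The lower bound is achieved by a continuous learner.

*Proof.* Identify strategies with their first coordinates and put $r=p_1-p_2$. Then $\dot x=x(1-x)r$ and $G=-\int rb$.

*Upper bound.* By Proposition 1, $E:=D+\delta\ge\epsilon|b|$. Consider a half-period $[t_0,t_1]=[(j-1)\pi,j\pi]$ of $p^\circ$. On it, $r$ has a fixed sign $s$ and $\int|r|=4$. Put $S=E-\epsilon sb\ge\epsilon(|b|-sb)$. As in (7),

$$S(t)\le2E(t_0)-\int_{t_0}^trb\le2E(t_0)+\int_{t_0}^t|r|\,(S/\epsilon-|b|).$$

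Gronwall's inequality bounds both $\sup S$ and $\int|r||b|$ by a constant times $E(t_0)$. Hence $\int|r|E\le C_1E(t_0)$.

With $L=1+\epsilon$, we also have $E(t)\ge E(t_1)-L\int_t^{t_1}|r|$. In particular $J:=[E(t_1)-E(t_0)]_+\le4L$, and

$$C_1E(t_0)\ge\int|r|E\ge\int_0^{J/L}(J-L\rho)\,d\rho=\frac{J^2}{2L}.$$

So $E(t_1)\le C_2\sqrt{E(t_0)}$ whenever $E(t_0)\le1$, for some $C_2\ge1$. Starting from $E(0)=\delta$, induction gives $E(j\pi)\le C_2^2\delta^{2^{-j}}$ for $j\le k$, provided $c\le C_2^{-2}$.

*Lower bound: a plan for $p^\circ$.* Let $x^\circ$ be the RD path under $p^\circ$. It turns at the times $j\pi$, and its range has length greater than $2/5$. Let $A$ bound $1/(2x^\circ(1-x^\circ))$. Choose $\kappa\in(0,1/5]$ with $A\kappa\le\min\{2\epsilon,1/2\}$, and put $a_j=\kappa\delta^{2^{-j}}$.

The plan $y^\circ$ follows $x^\circ$, except for $k$ disjoint pauses. In pause $j$, it stops at distance $a_j$ before the turning point reached at time $j\pi$, and waits for $x^\circ$ to return. Write $b^\circ$ and $D^\circ$ for the resulting signals, and put $W^\circ=D^\circ-\epsilon|b^\circ|$.

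Before the turn in pause $j$, $W^\circ$ falls by $\int|r^\circ||b^\circ|\le Aa_j^2$. After the turn, it recovers this loss and gains a further $2\epsilon a_j$. Between pauses it is constant. Since $Aa_1^2\le\delta/2$ and $Aa_j^2\le2\epsilon a_{j-1}$ for $j\ge2$, we have $W^\circ\ge-\delta/2$ throughout. Thus

$$D^\circ(k\pi)\ge\epsilon a_k-\delta/2\ge c\,\delta^{2^{-k}}$$

if $c\le\min\{1,\epsilon\kappa/2\}$. Here we used $\delta\le c\,\delta^{2^{-k}}$.

*Lower bound: extension to all payoffs.* For small $\eta>0$, play

$$y=x-\chi b^\circ,\qquad\chi(t)=\Bigl[1-\eta^{-1}\int_0^t|r-r^\circ|\Bigr]_+.$$

This rule is causal and continuous, and it follows the plan on $p^\circ$. Once $\chi=0$ or $t\ge(k+1)\pi$, it agrees with RD and $D$ is constant.

Before then, $|x-x^\circ|\le\eta$ and $\int|\dot x-\dot x^\circ|=O(\eta)$, uniformly over payoffs. So $y$ is within $\eta$ of a convex combination of $x^\circ$ and $y^\circ$, and lies in $[0,1]$. From

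$$\dot y=(\dot x-\dot x^\circ)+(1-\chi)\dot x^\circ+\chi\dot y^\circ-\dot\chi b^\circ$$

and the triangle inequality, we obtain

$$
\begin{aligned}
D(t)&\ge\int_0^t\bigl(\chi\dot D^\circ+\epsilon\dot\chi|b^\circ|\bigr)-O(\eta)\\
&=\chi(t)D^\circ(t)+\int_0^t(-\dot\chi)W^\circ-O(\eta)\ \ge\ -\delta/2-O(\eta).
\end{aligned}
$$

The last step uses $D^\circ\ge W^\circ\ge-\delta/2$, $\dot\chi\le0$ and $\chi(0)=1$. For small $\eta$, therefore, $D\ge-\delta$ on every payoff. ∎

Thus $\log_2\log(1/\delta)+O(1)$ half-periods are necessary and sufficient to turn the allowance into a lead of a fixed small size.

## VIII. Conclusion and Future Work

The uniform free lunch of [1] cannot be extended to switching costs that penalize detours, at any positive price and by any causal, continuous learner. For those costs, a user of RD cannot be offered a uniformly better rule in this class, whereas a user of anticipatory RD can. Among polyhedral costs, a free lunch over RD exists exactly when some detour is free.

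These lower bounds concern uniform dominance. They do not address the weaker comparison of long-run average rewards, and Theorem 5 shows that an additive allowance changes the answer. We leave open the exact criterion for norms that are neither polyhedral nor detour-penalizing, and the corresponding problem for quadratic control effort.

## References

[1] H. Abdelraouf and J. S. Shamma, "Can a learner regret using a no-regret algorithm? A control-theoretic study of performance dominance," arXiv:2603.03173, 2026.

[2] H. Abdelraouf, G. Piliouras, and J. S. Shamma, "Passivity, no-regret, and convergent learning in contractive games," arXiv:2503.22850, 2025.

[3] J. Kwon and P. Mertikopoulos, "A continuous-time approach to online optimization," *J. Dynamics and Games*, vol. 4, 2017.

[4] G. Arslan and J. S. Shamma, "Anticipatory learning in general evolutionary games," in *Proc. IEEE CDC*, 2006.

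[5] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Convergence of payoff-based higher-order replicator dynamics in contractive games," arXiv:2603.18219, 2026.

[6] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Stabilization limits of payoff-based higher-order replicator dynamics," arXiv:2608.15308, 2026.

[7] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.

[8] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, vol. 39, 2000.

[9] L. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman, and A. Wierman, "A tale of two metrics: Simultaneous bounds on competitiveness and regret," in *Proc. COLT*, 2013.

[10] "Continuum limits of prediction with expert advice under switching costs," arXiv:2612.29752, 2026.

[11] T. M. Cover, "Behavior of sequential predictors of binary sequences," in *Trans. Fourth Prague Conf. on Information Theory*, 1965.

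[12] E. Jouini and H. Kallal, "Martingales and arbitrage in securities markets with transaction costs," *J. Economic Theory*, vol. 66, 1995.

[13] P. Guasoni, "No arbitrage under transaction costs, with fractional Brownian motion and beyond," *Mathematical Finance*, vol. 16, 2006.

[14] P. Guasoni, M. Rásonyi, and W. Schachermayer, "Consistent price systems and face-lifting pricing under transaction costs," *Ann. Applied Probability*, vol. 18, 2008.

[15] E. Jouini and H. Kallal, "Efficient trading strategies in the presence of market frictions," *Review of Financial Studies*, vol. 14, 2001.

[16] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[17] E. Tsakas and M. Voorneveld, "The target projection dynamic," *Games and Economic Behavior*, vol. 67, 2009.

[18] B. Gao and L. Pavel, "On passivity, reinforcement learning and higher-order learning in multi-agent finite games," arXiv:1808.04464, 2018.
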